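# Learning Associative Memories Is a Sweeping Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the whole training trajectory of a linear associative memory under the cross-entropy loss, for arbitrary embeddings and arbitrary token frequencies. The weights follow a system of rigid particles. When all associations fit in memory, token $x$ carries a wall at margin $\log(1+tp(x))$, and the weights move only when a wall pushes them. With limited capacity or noisy labels, the same system applies with corrected walls. Gradient descent with any learning rate $\eta$ stays within $O(\eta+\log\log t)$ of this system, while the weights live at scale $\log t$. The constant depends only on the embeddings, and both error terms are necessary. We also show that, under gradient flow, each prediction settles on a time scale set by its own token's frequency, although it can flip exponentially many times before then. Finally, the dynamics has hysteresis: early stopping can differ at leading order from every ridge-regularized solution.

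## 1 Introduction

Token frequencies span many orders of magnitude. At any moment of training, some associations have been reinforced very often, some are just being acquired, and others have barely been seen. When embeddings are correlated, these groups act on each other. A description of training must therefore hold at intermediate times, and it must not degrade as frequencies become imbalanced.

We study the model of Cabannes, Şimşek and Bietti (2024). Inputs $x\in[N]$ and outputs $y\in[M]$ have fixed embeddings $e_x,u_y\in\mathbb R^d$. Write $z_{xy}=u_y\otimes e_x$. A matrix $W\in\mathbb R^{d\times d}$ is trained on

$$
\mathcal L(W)=-\sum_{x,y}p(x,y)\log p_W(y|x),\qquad p_W(y|x)\propto\exp\langle W,z_{xy}\rangle. \tag{1}
$$

We allow any joint distribution $p$, with marginal $p(x)$. Deterministic associations correspond to $p(x,y)=p(x)\mathbf 1_{y=f^*(x)}$.

Cabannes et al. ask for an understanding of these training dynamics. They solve the cases of orthogonal embeddings and of two correlated tokens, and explore the others numerically. We address the general question.

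**Problem 1.** *Describe the trajectory of gradient methods on (1) at all times and for all embeddings, uniformly over the data distribution.*

For general embeddings, the available descriptions concern $t\to\infty$ with the data fixed (Soudry et al., 2018; Ji and Telgarsky, 2019; Ji et al., 2020; Wu et al., 2023). On separable data, this limit erases the frequencies from the leading term. Recent work measures the length of the unstable phase at large learning rates (Crawshaw and Liu, 2026; Wen et al., 2026), and exhibits cycles on non-separable data (Meng et al., 2024). Frequency-dependent learning curves are known for orthogonal embeddings or free logits (Li et al., 2026; Benhaim et al., 2026), and for Gaussian embeddings under a thresholded approximation of the gradient (Kim et al., 2026). We know of no earlier description that is uniform in time and frequencies under arbitrary interference.

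**Contributions.**

- We reduce gradient flow, gradient descent and heavy-ball momentum to one polyhedral system, with error $O(\eta+\log\log t)$. No assumption is made on the embeddings, the number of classes, separability or the data distribution (Theorem 1).
- We show that descent stays within $O(\eta)$ of the flow forever, and that the flow settles each token on its own time scale (Theorems 2 and 3).
- In overparameterized regimes, we cover stochastic gradients and solve the two-token transient. We also exhibit hysteresis and exponentially repeated forgetting.
- With limited capacity, two classes and well-separated frequencies, we show that the first conflict between memories determines the final weights up to a bounded error.

## 2 What a Solution of Problem 1 Should Provide

**Which accuracy.** Norms of matrices are Frobenius norms. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on the embeddings. They never depend on $p$, the time, the learning rate or the initialization $W_0$. We set

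$$
R=\max_{x,y,y'}\|z_{xy}-z_{xy'}\|,\qquad \Lambda_t=\|W_0\|+\log(t+8),
$$

assume $R>0$, and ignore tokens with $p(x)=0$. The flow has size $O(\Lambda_t)$, and this order is attained. Our description has error $O(\log\Lambda_t)$.

**Which dynamics.** *Gradient flow* is $\dot W(t)=-\nabla\mathcal L(W(t))$ with $W(0)=W_0$.

*Gradient descent* is $W_{k+1}=W_k-\eta_k\nabla\mathcal L(W_k)$, with arbitrary $0<\eta_k\le\eta$. Its clock is $t_k=\sum_{j<k}\eta_j$.

*Heavy-ball momentum*, for $\mu\in[0,1)$, is

$$
W_{k+1}=W_k-\eta(1-\mu)\nabla\mathcal L(W_k)+\mu(W_k-W_{k-1}),
$$

with $W_{-1}=W_0$ and $t_k=\eta k$.

*Stochastic gradient descent* uses a constant rate $\eta$ and the average gradient of a fresh i.i.d. batch of any size.

## 3 Memories as Rigid Particles

A *table* $\pi$ is a family of distributions $\pi(\cdot|x)$ on $[M]$. Define the force of a table and the distance between two tables by

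$$
F(\pi)=\sum_{x,y}\big(p(x,y)-p(x)\pi(y|x)\big)z_{xy},\qquad
\|\pi-\pi'\|_p=\frac12\sum_{x,y}p(x)\,|\pi(y|x)-\pi'(y|x)|.
$$

Then $-\nabla\mathcal L(W)=F(p_W)$. Moreover, $\|F(\pi)-F(\pi')\|\le R\|\pi-\pi'\|_p$ and $\|F(\pi)\|\le R$.

In the closure of $\{p_W\}$, exactly one table $\pi^*$ has zero force (Appendix B.2). Put

$$
q(x,y)=p(x)\pi^*(y|x).
$$

If the model can fit the data arbitrarily well, then $q=p$. If $\mathcal L$ has a minimizer, then $\pi^*$ is its table of predictions.

**Definition.** The *corrected score* of class $y$ for token $x$, at time $t$ and weights $V$, is

$$
\langle V,z_{xy}\rangle-\log\big(1+tq(x,y)\big).
$$

A class is *$\beta$-leading* if its corrected score is within $\beta$ of the largest one for that token. A *$\beta$-solution* is a locally absolutely continuous path $V$ with $V(0)=W_0$ such that, for almost every $t$,

$$
\dot V(t)=F(\pi_t)\quad\text{for some table $\pi_t$ supported on $\beta$-leading classes.} \tag{2}
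$$

For $\beta=0$, this is the subgradient flow of the piecewise linear convex function

$$
\mathcal H_t(V)=\sum_xp(x)\max_y\Big\{\langle V,z_{xy}\rangle-\log\big(1+tq(x,y)\big)\Big\}-\sum_{x,y}p(x,y)\langle V,z_{xy}\rangle.
$$

We call it the *rigid dynamics*. It has a solution because its right-hand side is bounded and upper semicontinuous, with nonempty compact convex values (Aubin and Cellina, 1984, Chapter 2). The solution is unique because subgradients are monotone. Allowing $\beta>0$ lets us verify a proposed trajectory without solving the system exactly.

**Theorem 1 (Training is rigid).** *For every distribution $p$, initialization $W_0$, tolerance $\beta\ge0$ and $\beta$-solution $V$, gradient flow satisfies*

$$
\|W(t)-V(t)\|\le C(\beta+\log\Lambda_t)\qquad\text{for all }t\ge0.
$$

*For every $\eta>0$, gradient descent satisfies*

$$
\|W_k-V(t_k)\|\le C(\beta+\eta+\log\Lambda_{t_k})\qquad\text{for all }k\ge0.
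$$

*The second bound holds for heavy-ball momentum with $\eta/(1-\mu)$ in place of $\eta$.*

The proof, in Appendix B, rests on two further results. The first says that the effects of oscillations and loss spikes do not accumulate.

**Theorem 2 (Errors do not accumulate).** *Let $Z$ be a measurable path with*

$$
\Big\|Z(t)-W_0+\int_0^t\nabla\mathcal L(Z(s))\,ds\Big\|\le\rho\qquad\text{for all }t\le T.
$$

*Then $\|Z(t)-W(t)\|\le C\rho$ for all $t\le T$. In particular, gradient descent satisfies $\sup_k\|W_k-W(t_k)\|\le C\eta$. For heavy-ball momentum, the bound is $C\eta/(1-\mu)$.*

The second says that each token settles on a time scale that the other frequencies cannot delay.

**Theorem 3 (Each memory has its own clock).** *Gradient flow satisfies $\|W(t)\|\le C\Lambda_t$ and $\|p_{W(t)}-\pi^*\|_p\le C\Lambda_t/t$. In particular, for all $x$, $y$ and $t>0$,*

$$
|p_{W(t)}(y|x)-\pi^*(y|x)|\le\frac{C\Lambda_t}{t\,p(x)}.
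$$

A point that moves only when pushed by a moving convex set follows the sweeping process of Moreau (1977). Exponential penalties are used to approximate such processes in optimal control (de Pinho et al., 2019). Uniform perturbation bounds are known for polyhedral reflection and sweeping (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2003), and for piecewise linear gradient flows (Sharifnassab et al., 2020). The perceptron cycling theorem (Block and Levin, 1970) is a relative.

Our Lyapunov function adapts the geometric idea of that literature. We also use a softmax analogue of the scaled projection bounds of Stewart (1989) and Todd (1990). Both tools are proved below. The new steps are a comparison principle that covers softmax and hard forces uniformly in $p$, and the identification of the corrections $\log(1+tq)$.

## 4 Overparameterized Regimes

In this section, $W_0=0$ and labels are deterministic. We assume that some matrix $U$ of unit norm has all margins $\langle U,z_{xf^*(x)}-z_{xy}\rangle$, for $y\ne f^*(x)$, at least $\gamma>0$. This holds, for example, when the $e_x$ are linearly independent and the $u_y$ are distinct unit vectors. Proofs are in Appendix C.

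### 4.1 Moving Walls

Here $q=p$. Let $m_x(V)$ be the smallest margin of token $x$. Up to a function of time,

$$
\mathcal H_t(V)=\sum_xp(x)\big[\log(1+tp(x))-m_x(V)\big]_+.
$$

This is the multiclass hinge loss of Crammer and Singer (2001), with moving targets. A token above its wall exerts no force. A token below its wall pushes with its full weight $p(x)$. A token on its wall exerts an intermediate force. The dynamics is thus a sweeping process whose walls have finite strength.

The classical max-margin law describes the last stage. Let $\widehat W$ be the matrix of least norm with all margins at least one. For fixed $p$ and large $t_0$, its Lagrange multipliers show that $\widehat W\log\max(1,t/t_0)$ is a $\beta$-solution, with $\beta$ depending on $p$. The rigid dynamics also describes the earlier stages, and its error does not depend on $p$.

The constant in Theorem 1 can be very large. In the present regime, a weaker rate holds with an absolute constant.

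**Proposition 4 (Explicit constants).** *Suppose $R\le1$. Put $\lambda_t=\log(Mt+8)$ and $\beta_t=\log(NM\lambda_t/\gamma)$. For an absolute constant $c$, the rigid dynamics satisfies*

$$
\|W(t)-V(t)\|\le\frac c\gamma\Big(\sqrt{\beta_t\lambda_t}+\beta_t\Big).
$$

Sampling noise does not change the leading order either.

**Proposition 5 (Stochastic descent).** *For every $p$, $\eta$, $k$ and batch size, stochastic gradient descent satisfies*

$$
\mathbb E\max_{j\le k}\|W_j-W(\eta j)\|\le C\Big(\eta+\sqrt{\eta\log(\eta k+8)}\Big).
$$

### 4.2 Particles in Contact

Take $M=2$ and $\|u_1-u_2\|=1$. Put $\theta=W^\top(u_1-u_2)$. Let $a_x=e_x$ if $f^*(x)=1$, and $a_x=-e_x$ otherwise. The margins are $m_x=\langle a_x,\theta\rangle$, and both dynamics take the form

$$
\dot\theta=\sum_x\varphi_xa_x,\qquad 0\le\varphi_x\le p(x).
$$

Gradient flow has $\varphi_x=p(x)/(1+e^{m_x})$. A $\beta$-solution only has to satisfy

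$$
\begin{aligned}
\varphi_x>0&\ \Longrightarrow\ m_x\le\log(1+tp(x))+\beta,\\
\varphi_x<p(x)&\ \Longrightarrow\ m_x\ge\log(1+tp(x))-\beta.
\end{aligned}\tag{3}
$$

The two-particle theorem of Cabannes et al. leaves the transient inside error terms that depend on the imbalance. We can now compute it.

**Corollary 6 (Two particles, at all times).** *Let two tokens have opposite labels, unit embeddings with correlation $\alpha\in(0,1)$, and frequencies $p_1\ge p_2$. Up to errors $O(\eta+\log\log(t+8))$, uniformly in the frequencies, gradient descent has margins*

$$
m_1=\log(1+t),\qquad m_2=\min\big\{(1-\alpha^2)p_2t-\alpha\log(1+t),\ \log(1+p_2t)\big\}
$$

*at time $t=t_k$. The same holds for gradient flow with $\eta=0$.*

For fixed $\eta$ and $p_2\to0$, the rare margin falls to $-(\alpha+o(1))\log(1/p_2)$. It is still negative at any fixed fraction in $(0,1)$ of the time

$$
\frac{\alpha\log(1/p_2)}{(1-\alpha^2)p_2}.
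$$

Hence the logarithmic factor in Theorem 3 is necessary. So are the error terms in Theorem 1.

**Proposition 7 (Sharpness).** *For $a_1=(1,0)$, $a_2=(1,1)$ and equal frequencies, gradient flow is at distance $\Omega(\log\log t)$ from the rigid dynamics as $t\to\infty$. The first descent iterate is at distance $\Omega(\eta)$ from it as $\eta\to\infty$.*

Early stopping is often compared with minimizing $\mathcal L+\lambda\|\theta\|^2/2$. On fixed separable data, the two paths have the same limiting direction (Ji et al., 2020), although their distance can diverge slowly (Wu et al., 2025). A swept point, however, keeps the displacement given by a wall that no longer touches it. This separates the two paths at leading order.

**Proposition 8 (Hysteresis).** *Let $a_1=(2,1)$, $a_2=(1,0)$ and $p(2)=e^{-\ell}$. At time $t=e^{2\ell}$, gradient flow is at $(\ell,\ell/3)+O(\log\ell)$. For large $\ell$, the ridge minimizer is at distance at least $\ell/10$ from $(\ell,\ell/3)$ for every $\lambda>0$.*

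By Theorem 3, a token is stored for good once $tp(x)\ge C\log(t+8)$. Before that, its prediction can oscillate many times, even without a large learning rate.

**Proposition 9 (Repeated forgetting).** *For every $n\ge1$, there is a memory with $3n+3$ linearly independent input embeddings on which gradient flow changes its prediction for one token at least $2^n-2$ times.*

## 5 Limited Capacity

Theorems 1–3 also hold when the associations cannot all be stored. The corrections $\log(1+tq(x,y))$ then grow for competing classes too, so the corresponding walls come to rest.

Two consequences concern the experiments of Cabannes et al. If $\mathcal L$ has a minimizer, the flow converges to one. By Theorem 2, all limit points of gradient descent lie within $C\eta$ of it, however large the learning rate and however flat the loss. By Theorem 3, any substantial forgetting of token $x$ under the flow must occur while $tp(x)=O(\Lambda_t)$. It cannot wait for the time scale of much rarer tokens.

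In the binary case, we can also identify the final state. We keep the notation of Section 4.2.

**Proposition 10 (The first conflict decides).** *Let $N>d$, suppose any $d$ of the $a_x$ are linearly independent, and order the tokens by decreasing frequency. Suppose that tokens $1,\dots,k-1$ can be stored together, but tokens $1,\dots,k$ cannot. There is a constant $\Gamma$, depending only on the embeddings, with the following property. If $p(k-1)\ge\Gamma p(k)$ and $p(k)\ge\Gamma p(k+1)$, where $p(N+1)=0$, then the minimizer of $\mathcal L$ is within $C$ of the unique solution of*

$$
\max_\theta\ \langle a_k,\theta\rangle\quad\text{subject to}\quad\langle a_x,\theta\rangle\ge\log\frac{p(x)}{p(k)}\quad\text{for all }x<k. \tag{4}
$$

*The minimizer stores tokens $1,\dots,k-1$ and does not store token $k$.*

The proof is in Appendix D. Tokens rarer than $k$ do not appear in (4), even if they could be stored along with the first $k-1$. The loss spends the remaining freedom on reducing an error that it does not correct. This is an explicit mechanism for suboptimal memorization.

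## 6 Discussion

For a fixed set of embeddings, the rigid dynamics answers Problem 1 up to an error logarithmic in the scale of the weights. Embeddings orient the walls, frequencies position them, and the learning rate sets the clock and the width of a tube around the trajectory.

Our general bound on $C$ is exponential in the dimension of the weights. Theorem 1 is therefore informative for long horizons and strong imbalance, and it does not give scaling laws as $d$ grows. Proposition 4 removes this dependence only for gradient flow on separable data. We do not know the best constant for random embeddings. Stochastic descent with limited capacity, adaptive optimizers and trained embeddings are not covered.

## A A Comparison Principle

Let $\mathcal A=\{z_{xy}-z_{xy'}\}$, and let $n$ be the dimension of its span. Let $\mathcal E$ be the finite family of all intersections of subspaces $a^\perp$ with $a\in\mathcal A$, including the whole space. Write $P_E$ for the orthogonal projection onto $E$. Let $s$ be the smallest nonzero value of $\|P_Ea\|$ over $E\in\mathcal E$ and $a\in\mathcal A$. Define

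$$
r_0=0,\qquad r_{j+1}=r_j+\frac{Rr_j+2}{s},\qquad \kappa=r_n=\frac2R\Big((1+R/s)^n-1\Big).
$$

For $\beta>0$, put

$$
\Phi(\Delta)=\max_{E\in\mathcal E}\Big(\|P_E\Delta\|^2+\beta^2r_{\operatorname{codim}E}^2\Big)^{1/2}.
$$

Then $\Phi(0)=\kappa\beta$ and $\Phi(\Delta)\ge\max(\|\Delta\|,\kappa\beta)$.

**Lemma A.1.** *Let $E$ attain this maximum, and put $\nu=P_E\Delta$. For every $a\in\mathcal A$,*

$$
\langle\nu,a\rangle>0\quad\Longrightarrow\quad\langle\Delta,a\rangle>\beta.
$$

*Proof.* Let $j=\operatorname{codim}E$. Comparing $E$ with the whole space gives $\|\Delta-\nu\|\le\beta r_j$.

If $\langle\nu,a\rangle>0$, then $P_Ea\ne0$. The subspace $E'=E\cap a^\perp$ has codimension $j+1$, and

$$
\|P_{E'}\Delta\|^2=\|\nu\|^2-\frac{\langle\nu,a\rangle^2}{\|P_Ea\|^2}.
$$

Comparing $E$ with $E'$ gives

$$
\langle\nu,a\rangle\ge s\beta\sqrt{r_{j+1}^2-r_j^2}\ge s\beta(r_{j+1}-r_j)=\beta(Rr_j+2).
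$$

Therefore $\langle\Delta,a\rangle\ge\langle\nu,a\rangle-R\beta r_j\ge2\beta$. ∎

Say that a pair of tables $(\pi,\pi')$ is *$\beta$-ordered by $\Delta$* if $\pi(S|x)\ge\pi'(S|x)$ whenever $x$ and $S\subset[M]$ satisfy

$$
\langle\Delta,z_{xy}-z_{xy'}\rangle>\beta\qquad\text{for all }y\in S,\ y'\notin S. \tag{5}
$$

**Lemma A.2 (Comparison).** *Let $X,Y$ be absolutely continuous on $[0,T]$, with $X(0)=Y(0)$ and*

$$
\dot X=F(\pi_t)+\epsilon_t,\qquad\dot Y=F(\pi_t').
$$

*If $(\pi_t,\pi'_t)$ is $\beta$-ordered by $X(t)-Y(t)$ for almost every $t$, then*

$$
\|X(T)-Y(T)\|\le\kappa\beta+\int_0^T\|\epsilon_t\|\,dt.
$$

*Proof.* It suffices to treat $\beta>0$. Put $\Delta=X-Y$. The function $\Phi(\Delta(t))$ is absolutely continuous. At almost every time, its derivative equals that of any term attaining the maximum, so

$$
\frac{d}{dt}\Phi(\Delta)=\frac{\langle\nu,\dot\Delta\rangle}{\Phi(\Delta)},
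$$

with $\nu$ as in Lemma A.1. Let $S_{x,h}=\{y:\langle\nu,z_{xy}\rangle>h\}$. Writing expectations as integrals of tail probabilities gives

$$
\langle\nu,F(\pi)-F(\pi')\rangle=-\sum_xp(x)\int_{\mathbb R}\big(\pi(S_{x,h}|x)-\pi'(S_{x,h}|x)\big)\,dh. \tag{6}
$$

By Lemma A.1, every $S_{x,h}$ satisfies (5). Hence (6) is nonpositive for $(\pi_t,\pi_t')$. Since $\|\nu\|\le\Phi(\Delta)$, the derivative of $\Phi(\Delta)$ is at most $\|\epsilon_t\|$. Integrating proves the claim. ∎

**Lemma A.3.** *The pair $(\pi,\pi')$ is $\beta$-ordered by $X-Y$ in each of the following cases.*

1. *$\pi=p_{X+\xi}$ and $\pi'=p_Y$, where $R\|\xi\|\le\beta$.*
2. *For some numbers $b_{xy}$ and each $x$, the table $\pi$ is supported on classes that maximize $\langle X,z_{xy}\rangle-b_{xy}$ up to $\beta_1$, the table $\pi'$ is supported on classes that maximize $\langle Y,z_{xy}\rangle-b_{xy}$ up to $\beta_2$, and $\beta_1+\beta_2\le\beta$.*

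*Proof.* Let $x,S$ satisfy (5).

In the first case, $\pi(y|x)/\pi'(y|x)$ is proportional to $\exp\langle X+\xi-Y,z_{xy}\rangle$. Each of its values on $S$ exceeds each of its values outside $S$. Thus $\pi(S|x)\ge\pi'(S|x)$.

In the second case, suppose $\pi(S|x)<\pi'(S|x)$. Then $\pi'$ charges some $y\in S$, and $\pi$ charges some $y'\notin S$. Consequently,

$$
\langle X,z_{xy}-z_{xy'}\rangle\le b_{xy}-b_{xy'}+\beta_1,\qquad
\langle Y,z_{xy}-z_{xy'}\rangle\ge b_{xy}-b_{xy'}-\beta_2.
$$

Subtracting contradicts (5). ∎

## B Dynamics with Arbitrary Interference

### B.1 Proof of Theorem 2

Put $X(t)=W_0-\int_0^t\nabla\mathcal L(Z(s))\,ds$ and $\xi=Z-X$. Then $\dot X=F(p_{X+\xi})$ and $\|\xi\|\le\rho$. Lemmas A.2 and A.3(1), with $Y=W$, give

$$
\|Z(t)-W(t)\|\le(1+\kappa R)\rho.
$$

For discrete methods, set $Z(t)=W_k$ on $[t_k,t_{k+1})$. Gradients have norm at most $R$, so gradient descent satisfies the hypothesis with $\rho=R\eta$.

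For heavy-ball momentum, induction gives $\|W_k-W_{k-1}\|\le R\eta$. Summing the recursion gives

$$
W_k-W_0+\eta\sum_{j<k}\nabla\mathcal L(W_j)=-\frac{\mu}{1-\mu}(W_k-W_{k-1}).
$$

The hypothesis therefore holds with $\rho=R\eta/(1-\mu)$. ∎

### B.2 Proof of Theorem 3

*Size of the weights.* First take $W_0=0$. Fix $T$ and put $\beta=\log(T+8)$. Obtain $\pi_t$ from $p_{W(t)}$ by moving to a top-scoring class all the mass of classes scoring more than $\beta$ below it. The mass moved for each token is at most $Me^{-\beta}$.

The constant path $Y=0$ satisfies $\dot Y=F(\pi')$ with $\pi'(y|x)=p(y|x)$, and all its scores are tied. Lemmas A.2 and A.3(2), with $b=0$, give

$$
\|W(T)\|\le\kappa\beta+RMTe^{-\beta}\le\kappa\log(T+8)+RM.
$$

The distance between two gradient flows of a convex function is nonincreasing. Hence $\|W(t)\|\le C\Lambda_t$ for every initialization.

*Size of the gradient.* Along a convex gradient flow, the gradient norm is nonincreasing. Therefore

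$$
\begin{aligned}
\tfrac12\|W_0-W(t)\|^2
&=\int_0^t\langle\nabla\mathcal L(W(s)),W(s)-W(t)\rangle\,ds\\
&\ge\int_0^t\big(\mathcal L(W(s))-\mathcal L(W(t))\big)\,ds
\ \ge\ \tfrac{t^2}2\|\nabla\mathcal L(W(t))\|^2.
\end{aligned}
$$

We obtain

$$
\|\nabla\mathcal L(W(t))\|\le\frac{\|W(t)-W_0\|}{t}\le\frac{C\Lambda_t}{t}. \tag{7}
$$

*From gradients to predictions.* We claim that, for a constant $\chi$ depending only on the embeddings,

$$
\|p_X-p_Y\|_p\le\chi\,\|F(p_X)-F(p_Y)\|\qquad\text{for all }X,Y. \tag{8}
$$

There are finitely many sign patterns $(\operatorname{sign}\langle\Delta,a\rangle)_{a\in\mathcal A}$, with entries in $\{-1,0,1\}$. For each, fix a representative $\nu$ whose nonzero products with $\mathcal A$ have absolute value at least one. Let $\chi$ be the largest norm of these representatives.

Take the representative $\nu$ of $X-Y$. For each $x$, the numbers $\langle\nu,z_{xy}\rangle$ order the classes exactly as the ratios $p_X(y|x)/p_Y(y|x)$ do. With $\pi=p_X$ and $\pi'=p_Y$, every integrand in (6) is thus nonnegative.

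If the set $\{y:p_X(y|x)>p_Y(y|x)\}$ is nonempty, it equals $S_{x,h}$ for an interval of values of $h$ of length at least one. On that interval, the integrand is the total variation distance between the two predictions. Hence

$$
\|p_X-p_Y\|_p\le\langle\nu,F(p_Y)-F(p_X)\rangle,
$$

which proves (8).

By (7) and (8), $p_{W(t)}$ is Cauchy as $t\to\infty$, and its limit $\pi^*$ has zero force. Inequality (8) extends by continuity to the closure of $\{p_W\}$. This shows that $\pi^*$ is the only table of zero force in that closure, and that

$$
\|p_{W(t)}-\pi^*\|_p\le\chi\|\nabla\mathcal L(W(t))\|\le C\Lambda_t/t.\qquad∎
$$

### B.3 Proof of Theorem 1

Write $q_t(x,y)=p(x)p_{W(t)}(y|x)$.

**Lemma B.1 (The flow is almost rigid).** *Suppose $K\ge1$ and $t|q_t(x,y)-q(x,y)|\le K$ for all $x,y$ and $t\le T$. Put*

$$
\beta'=\log\big(4NMK^2\log(T+8)\big).
$$

*There are tables $\pi_t$, supported on the $\beta'$-leading classes at $(t,W(t))$, such that*

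$$
\int_0^T\|\pi_t-p_{W(t)}\|_p\,dt\le2.
$$

*Proof.* Fix $0<t\le T$ and a token $x$. Consider the ratios

$$
\varrho_y=\frac{t\,q_t(x,y)}{1+tq(x,y)}.
$$

Up to a constant independent of $y$, the corrected score of $y$ is $\log\varrho_y$. The hypothesis gives $\varrho_y\le K$ for all $y$.

If $y$ is not $\beta'$-leading, then $\varrho_y\le Ke^{-\beta'}\le1/2$. Using the hypothesis again,

$$
tq(x,y)-K\le tq_t(x,y)\le\tfrac12\big(1+tq(x,y)\big).
$$

Thus $1+tq(x,y)\le2K+2\le4K$, and

$$
q_t(x,y)=\frac{\varrho_y\,(1+tq(x,y))}{t}\le\frac{4K^2e^{-\beta'}}{t}=\frac1{NM\,t\log(T+8)}.
$$

Define $\pi_t$ by moving the mass of all such classes to the first class with maximal corrected score. Then

$$
\|\pi_t-p_{W(t)}\|_p\le\min\Big\{1,\frac1{t\log(T+8)}\Big\}.
$$

The integral of this bound over $[0,T]$ is at most $2$. ∎

Fix $T$. By Theorem 3, Lemma B.1 applies with $K=C\Lambda_T$, so that $\beta'\le C\log\Lambda_T$. It gives $\dot W=F(\pi_t)+\epsilon_t$ with $\int_0^T\|\epsilon_t\|\,dt\le2R$.

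Let $V$ be a $\beta$-solution. Apply Lemma A.3(2) with $b_{xy}=\log(1+tq(x,y))$, and then Lemma A.2. We get

$$
\|W(T)-V(T)\|\le\kappa(\beta+\beta')+2R.
$$

This is the bound for the flow. Theorem 2 gives the bounds for the discrete methods. ∎

## C Overparameterized Dynamics

Here $\pi^*(\cdot|x)$ is the point mass at $f^*(x)$. Every table therefore satisfies

$$
\langle U,F(\pi)\rangle\ge\gamma\|\pi-\pi^*\|_p. \tag{9}
$$

### C.1 Proof of Proposition 4

Fix $T$ and put $\lambda=\lambda_T$. Note that $\gamma\le1$. The matrix $Z=(\lambda/\gamma)U$ has $\mathcal L(Z)\le Me^{-\lambda}\le1/T$. Convexity gives $\frac{d}{dt}\|W-Z\|^2\le2\mathcal L(Z)$, so $\|W(t)\|\le3\lambda/\gamma$ for $t\le T$.

By (9) and the first inequality in (7), Lemma B.1 applies with $K=3\lambda/\gamma^2$. The resulting $\beta'$ is at most an absolute multiple of $\beta_T$.

Let $\pi_t$ be the tables of that lemma, let $\pi'_t$ be those of $V$, and put $\Delta=W-V$. Write $\hat w_x,\hat v_x\in\mathbb R^M$ for the corrected scores of $W$ and $V$. Then

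$$
\langle\Delta,F(\pi_t)-F(\pi'_t)\rangle
=\sum_xp(x)\big\langle\pi'_t(\cdot|x)-\pi_t(\cdot|x),\,\hat w_x-\hat v_x\big\rangle
\le\beta'\|\pi_t-\pi'_t\|_p.
$$

The inequality holds because $\pi'_t$ is supported on maximizers of $\hat v_x$, while $\pi_t$ is supported on classes within $\beta'$ of the maximum of $\hat w_x$.

Integrating (9) along both paths gives

$$
\int_0^T\|\pi_t-\pi'_t\|_p\,dt\le2+\frac{\|W(T)\|+\|V(T)\|}{\gamma}.
$$

With $D=\max_{t\le T}\|\Delta(t)\|$, we obtain

$$
\tfrac12D^2\le\beta'\Big(2+\frac{6\lambda}{\gamma^2}+\frac D\gamma\Big)+2D.
$$

Solving this quadratic inequality proves the claim. ∎

### C.2 Proof of Proposition 5

Let $g_j$ be the sampled gradients. Then $\xi_k=\eta\sum_{j<k}(\nabla\mathcal L(W_j)-g_j)$ is a martingale. Let $D$ be the expectation to be bounded. Theorem 2 applies pathwise with $\rho=R\eta+\max_{j\le k}\|\xi_j\|$. Doob's inequality gives

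$$
D\le C\Big(\eta+\sqrt{\mathbb E\|\xi_k\|^2}\Big).
$$

Each $-g_j$ is a nonnegative combination of the vectors $z_{xf^*(x)}-z_{xy}$, $y\ne f^*(x)$, with total weight at most one. Hence $\|g_j\|^2\le(R^2/\gamma)\langle U,-g_j\rangle$, and

$$
\mathbb E\|\xi_k\|^2\le\eta^2\sum_{j<k}\mathbb E\|g_j\|^2
\le\frac{\eta R^2}{\gamma}\,\mathbb E\langle U,W_k\rangle
\le C\eta\big(\log(\eta k+8)+D\big).
$$

The last step uses Theorem 3. It also uses that there are finitely many labelings, so $\gamma$ can be chosen to depend only on the embeddings. Combining the two inequalities proves the claim. ∎

### C.3 Proof of Corollary 6

Here $\langle a_1,a_2\rangle=-\alpha$. Put $c=(1-\alpha)/2$ and $h(t)=\log(1+ct)$. Define $\theta=\mu_1a_1+\mu_2a_2$ by

$$
\mu_2=\min\Big\{p_2t,\ \frac{\log(1+p_2t)+\alpha h}{1-\alpha^2}\Big\},\qquad\mu_1=h+\alpha\mu_2.
$$

The function $\mu_2$ is concave and nondecreasing, vanishes at zero, and is at most $p_2t$. Thus $0\le\dot\mu_2\le p_2$. It follows that $0\le\dot\mu_1\le c+\alpha p_2\le p_1$.

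The margins of this path are

$$
m_1=h,\qquad m_2=\min\{(1-\alpha^2)p_2t-\alpha h,\ \log(1+p_2t)\}.
$$

The first is within $\log(1/c)$ of its wall, and of $\log(1+t)$. The second never exceeds its wall, and $\dot\mu_2=p_2$ whenever it is strictly below. So (3) holds with $\beta=\log(1/c)$, and Theorem 1 applies. ∎

### C.4 Proof of Proposition 7

The example has a degenerate support vector, as in Soudry et al. (2018). The rigid solution is $(\log(1+t/2),0)$, with $\varphi_1=1/(2+t)$ and $\varphi_2=0$.

Along the flow, both coordinates are nonnegative. Since $\dot\theta_1\le e^{-\theta_1}$, we have $e^{\theta_1}\le1+t$. Then $\dot\theta_2\ge e^{-\theta_1-\theta_2}/4$ gives

$$
e^{\theta_2}\ge1+\tfrac14\log(1+t).
$$

This proves the first claim. A descent step of size $\eta$ from zero gives $\eta(1/2,1/4)$, which proves the second. ∎

### C.5 Proof of Proposition 8

Take $\ell\ge\log2$ and put $\tau=\log\max(1,t)$. Consider the path

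$$
\theta=\tau a_1/5\quad\text{for }\tau\le5\ell/3,\qquad\theta=(\tau-\ell,\ \ell/3)\quad\text{for }\tau\ge5\ell/3.
$$

Up to $\log2$, the two walls are at $\tau$ and $(\tau-\ell)_+$.

On the first piece, $m_1=\tau$ and $m_2=2\tau/5\ge(\tau-\ell)_+$. Only token 1 pushes, with force $\mathbf 1_{t>1}/(5t)\le p(1)$. On the second piece, $m_2=\tau-\ell$ and $m_1=2\tau-5\ell/3\ge\tau$. Only token 2 pushes, with force $1/t\le p(2)$.

Thus (3) holds with $\beta=\log2$. Theorem 1 at $\tau=2\ell$ gives the first claim.

A ridge minimizer satisfies $\lambda\theta=\varphi_1a_1+\varphi_2a_2$, where $\varphi_x=p(x)/(1+e^{m_x})$. Its coordinates are therefore positive, and

$$
\frac{\theta_2}{\theta_1}\le\frac{\varphi_1}{\varphi_2}\le2e^{\ell-\theta_1-\theta_2}.
$$

Within distance $\ell/10$ of $(\ell,\ell/3)$, the left side exceeds $1/5$ and the right side is at most $2e^{-2\ell/15}$. This is impossible for large $\ell$. ∎

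### C.6 Proof of Proposition 9

We make the flow iterate the map $g(v)=|2v-1|$, following the sawtooth idea of Telgarsky (2016). Frequencies are left unnormalized, which only rescales time.

Start with two orthonormal tokens of frequencies $1$ and $\varepsilon$, and margins $b$ and $\xi_0$. Then $e^b+b=1+t$ and $\xi_0(t)=b(\varepsilon t)$. Choose $t_0$ with $b(t_0)>2^{n+4}$. Next choose $\varepsilon$ so that $\xi_0/b<2^{-n}$ at $t_0$. Finally choose $t_1>t_0$ so that $\xi_0/b>1-2^{-n}$ at $t_1$.

We inductively add linear functions $\xi_1,\dots,\xi_n$ of the weights such that

$$
\big|\xi_{j+1}-|2\xi_j-b|\big|<4\qquad\text{on }[0,t_1]. \tag{10}
$$

Put $v=2\xi_j-b$. Add a coordinate $\omega$, and set $\xi=K\omega$. Add three tokens with margins $\xi-v$, $\xi+v$ and $-\xi$, and with frequencies $2\lambda/K^2$, $2\lambda/K^2$ and $\lambda/K^2$. Then

$$
\dot\xi=\lambda\Big(\frac2{1+e^{\xi-v}}+\frac2{1+e^{\xi+v}}-\frac1{1+e^{-\xi}}\Big).
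$$

The bracket exceeds $1/5$ when $\xi\le|v|-1/2$. It is less than $-1/5$ when $\xi\ge|v|+3$.

First let $v$ follow its trajectory in the old system. Choose $\lambda/5$ larger than its Lipschitz constant on $[0,t_1]$. Since $\xi(0)=v(0)=0$, the difference $\xi-|v|$ stays in $[-1/2,3]$.

With $\lambda$ fixed, the force of the new tokens on the old coordinates tends uniformly to zero as $K\to\infty$. By continuous dependence, a large $K$ gives (10) for $\xi_{j+1}=\xi$ and preserves all earlier strict inequalities.

The map $g$ is 2-Lipschitz, so on $[t_0,t_1]$,

$$
|\xi_n/b-g^{\circ n}(\xi_0/b)|<4\cdot2^n/b<1/4.
$$

The ratio $\xi_0/b$ visits the points $i2^{-n}$, for $1\le i<2^n$, in order. At these points, $g^{\circ n}$ alternates between $0$ and $1$. Hence $2\xi_n-b$ changes sign at least $2^n-2$ times.

Add a token with margin $2\xi_n-b$ and sufficiently small frequency. Then give each embedding a sufficiently small nonzero entry in a new coordinate of its own. The embeddings are now linearly independent, and the sign changes persist by continuous dependence. ∎

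## D Limited Capacity: Proof of Proposition 10

By Gordan's theorem, $a_1,\dots,a_k$ have a nontrivial linear relation with nonnegative coefficients. General position implies that its support spans $\mathbb R^d$. So every nonzero $\theta$ has a negative margin. The loss is thus coercive and strictly convex in $\theta$.

At its minimizer $\theta^*$, put $\varphi_x=p(x)/(1+e^{m_x})$, so that $\sum_x\varphi_xa_x=0$. Pairing this identity with a vector that stores the first $k-1$ tokens gives

$$
\sum_{x<k}\varphi_x\le Cp(k).
$$

For large $\Gamma$, this forces $m_x>0$ for all $x<k$. Consequently $m_k\le0$, and

$$
p(k)/2\le\varphi_k\le p(k),\qquad\big|m_x-\log(p(x)/\varphi_x)\big|\le\log2\quad(x<k).
$$

Let $J=\{x<k:\varphi_x\ge c\varphi_k\}$. Stationarity places $-a_k$ within $C(c+1/\Gamma)$ of the cone generated by $\{a_x:x\in J\}$. There are finitely many such cones, and they are closed. Fix $c$ and $1/\Gamma$ small enough, depending only on the embeddings, that $-a_k$ must belong to this cone.

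Let $b_x=\log(p(x)/p(k))$. The estimates above give $m_x\ge b_x-C$ for all $x<k$, and $|m_x-b_x|\le C$ on $J$. Define $b'_x=m_x$ on $J$, and $b'_x=\min(m_x,b_x)$ elsewhere. Then $\|b'-b\|_\infty\le C$.

The point $\theta^*$ solves (4) with right-hand side $b'$. Indeed, it is feasible, the constraints in $J$ are tight, and the cone relation supplies the multipliers.

For every right-hand side, (4) is feasible because the first $k-1$ tokens can be stored together. It is bounded by the cone relation. By general position, each dual solution has at least $d$ positive entries, and the corresponding tight constraints determine $\theta$. The solution is therefore unique.

Finally, the solution set of a solvable linear program is Lipschitz in its right-hand side, with a constant depending only on the constraint matrix (Mangasarian and Shiau, 1987). Hence $\theta^*$ is within $C$ of the solution of (4). ∎
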